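# SHORT PROOFS FOR BOTTOM-UP VARIABLE SELECTION WHEN DIMENSION DIVERGES AND SAMPLE SIZES ARE FIXED

Claude

*Autonomous unpublished manuscript*

## Summary

Hall & Miller (2010) showed, in a threshold model and in a sparse location model, that forward selection by leave-one-out error chooses only informative components and yields a consistent classifier. Dimension diverges, while the sample sizes and the number of informative components stay fixed. We give short, self-contained proofs of both theorems. If the algorithm stops when estimated error fails to decrease then, with probability tending to 1, it stops after one step, so the recursion need not be analysed. In the location model, where the noise has bounded exponential moments and the shift is of larger order than $\log p$, that step is settled by one union bound and the inequality $3^2-2^2>2^2$. The same bounds and the central limit theorem show that the centroid classifier without selection is no better than guessing when the shift is $o(p^{1/4})$. This last result assumes equal sample sizes and independent, identically distributed noise components with variance bounded away from zero. We show that neither the stopping rule nor the variance condition can be dropped from the location theorem.

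*Key words:* centroid-based classifier; leave-one-out error; margin; noise accumulation; stopping rule; wrapper methods.

## 1. Introduction

Wrapper methods (see e.g. Kohavi & John 1997) judge a set of variables by the performance of the classifier that will use them. Hall & Miller (2010) proposed a version for problems where the dimension, $p$, far exceeds the sample size. It adds one component at a time so as to minimize leave-one-out error, and breaks ties in favour of the component giving the most decisive classifications.

They supported the method with two theorems. The first concerns a threshold classifier, for populations distinguished by a few extreme components. The second, which is the more substantial, concerns the centroid classifier when a few components are shifted by an amount $\mu$. With fixed sample sizes and suitable conditions on the noise, it says that selection succeeds once $|\mu|/\log p\to\infty$, whereas the classifier without selection fails if $|\mu|/p^{1/4}\to0$.

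Such results look as though they need control of a data-dependent sequence of subsets, and of the dependent leave-one-out decisions made on each. In this paper we avoid both. An estimated error of zero cannot be improved, so it is enough to show that the first component chosen is informative and makes no errors. In the location model this follows from a deterministic comparison, valid whenever all noise values are at most $|\mu|/5$ in absolute value. The comparison treats training vectors and new vectors alike, and it also bounds the signal in the classifier that uses all components. The only probabilistic tools are the union bound, Markov's inequality and, for the negative result, the central limit theorem.

The original proofs are in an online supplement to Hall & Miller (2010). That supplement was not available to us, and we know of no other proof. We therefore cannot compare the arguments line by line, or exclude overlap between them. Our claim of simplicity rests on the complete proofs in Appendices A.1 and A.2, which use no result from that paper.

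The ingredients have a long history. Asymptotics with fixed sample size and diverging dimension were developed by Hall, Marron & Neeman (2005), and classification boundaries for distance-based methods by Hall, Pittelkow & Ghosh (2008). Fan & Fan (2008) showed that accumulated noise can reduce a classifier to guessing, and that marginal statistics can separate informative components from the rest; their sample sizes diverge. The cancellation of the centroid classifier's bias for equal sample sizes is discussed by Hall & Pham (2010, Section 2.1). Hall & Miller also note that equal sample sizes produce a cancellation, and that tie-breaking is immaterial in their first theorem.

## 2. Model and methodology

### 2.1. Data and error rates

There are two populations of $p$-vectors, $\Pi_0$ and $\Pi_1$, with fixed prior probabilities $\pi\in(0,1)$ and $1-\pi$. They differ in a set $K\subseteq\{1,\ldots,p\}$ of $r\geqslant1$ components, which we call informative. Let $X_{j1},\ldots,X_{jn_j}$ be the training sample from $\Pi_j$, and let $X_{j0}$ be a new vector from $\Pi_j$. All these vectors are independent, but the components of a vector may be dependent. Put $n=n_0+n_1$. Unless we say otherwise, $n_0$, $n_1$ and $r$ are fixed as $p\to\infty$, while the distributions may vary with $p$.

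For a nonempty index set $J$, let $M_{ji}(J)$ be the event that $X_{ji}$ is misclassified when only the components in $J$ are used. The classifier is built from the training vectors other than $X_{ji}$; thus nothing is left out when $i=0$. The estimated and true error rates are

$$
\widehat{\mathrm{err}}(J)=\frac{\pi}{n_0}\sum_{i=1}^{n_0}I\{M_{0i}(J)\}+\frac{1-\pi}{n_1}\sum_{i=1}^{n_1}I\{M_{1i}(J)\},
$$

$$
\mathrm{err}(J)=\pi P\{M_{00}(J)\}+(1-\pi)P\{M_{10}(J)\}.
$$

### 2.2. Algorithm

Choose $k_1$ to minimize $\widehat{\mathrm{err}}(\{k\})$. Given $J=\{k_1,\ldots,k_t\}$, either stop or adjoin an index $k\notin J$ that minimizes $\widehat{\mathrm{err}}(J\cup\{k\})$. Write $\hat J$ for the final set and $\hat t$ for its size.

Hall & Miller (2010, Section 2.2) stop when every addition causes a deterioration, which may be understood in two ways:

- **Rule A.** Stop unless some addition strictly lowers $\widehat{\mathrm{err}}$.
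- **Rule B.** Stop only if every addition strictly raises $\widehat{\mathrm{err}}$.

(The inequality printed there points the opposite way from the accompanying words; we follow the words.) Rule A is the one used in their data analysis.

### 2.3. The centroid-based classifier

Fix a vector $X_{ji}$ and a component $k$, and put $x=X_{ji}^{(k)}$. Let $a$ be the mean of the $k$th components of the training vectors from $\Pi_j$ other than $X_{ji}$. Let $b$ be the corresponding mean for the training sample from $\Pi_{1-j}$. Define the margin

$$
m_{ji}(k)=(x-b)^2-(x-a)^2. \tag{1}
$$

The centroid classifier based on $J$ is correct for $X_{ji}$ if $\sum_{k\in J}m_{ji}(k)>0$, and incorrect if the sum is negative. When the sum is zero it chooses $\Pi_0$.

At the first step, ties in $\widehat{\mathrm{err}}$ are broken by maximizing

$$
T(k)=\pi\operatorname*{ave}_{1\leqslant i\leqslant n_0}m_{0i}(k)+(1-\pi)\operatorname*{ave}_{1\leqslant i\leqslant n_1}m_{1i}(k),
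$$

where ave is the mean or the median. At later steps the margins are summed over $J\cup\{k\}$, and any remaining ties are broken arbitrarily. This is the procedure of Hall & Miller (2010, Section 2.5), with signs absorbed into the margins. We use only the fact that $T(k)$ lies between the least and the greatest of the margins $m_{ji}(k)$.

## 3. Theoretical results

Both theorems assert the following properties as $p\to\infty$:

(i) $P(\hat t\leqslant r)\to1$;

(ii) $P(\hat J\subseteq K)\to1$;

(iii) $\mathrm{err}(\hat J)\to0$ in probability, and with probability tending to 1 the classifier based on $\hat J$ classifies both new vectors correctly.

By Markov's inequality, the second part of (iii) implies that the error rate conditional on the training data also tends to zero in probability. Proofs are given in the Appendix.

### 3.1. Populations that differ through extreme components

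Let $0<v_p<u_p$. A vector from $\Pi_1$ is formed from a vector from $\Pi_0$ by replacing the components in $K$ with random variables whose absolute values exceed $u_p$. The classifier based on $J$ assigns $X$ to $\Pi_1$ if $|X^{(k)}|>v_p$ for every $k\in J$, and to $\Pi_0$ otherwise. Put $\alpha_p=\max_{k\leqslant p}P(|X_{00}^{(k)}|\geqslant v_p)$.

**Theorem 1** (Hall & Miller 2010). *In this model, let $n_0,n_1\geqslant1$ and $r$ be fixed, and suppose that $p\,\alpha_p^{n_1}\to0$. Then (i)–(iii) hold under either stopping rule, however ties are broken.*

The proof shows also that, with probability tending to 1, Rule A gives $\hat t=1$ and Rule B gives $\hat J=K$.

### 3.2. Populations that differ by a sparse shift

Now suppose that

$$
X_{ji}^{(k)}=Z_{ji}^{(k)}+j\,\mu\,I(k\in K),
$$

where $\mu$ depends on $p$ and the noise vectors $Z_{ji}$ are independent with the distribution of $\Pi_0$. Assume that, for some $c>0$,

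$$
B=\sup_{p}\max_{k\leqslant p}E\exp\bigl(c\,|Z_{00}^{(k)}|\bigr)<\infty. \tag{2}
$$

**Theorem 2** (Hall & Miller 2010). *In this model, let $n_0,n_1\geqslant2$ and $r$ be fixed, and suppose that (2) holds and $|\mu|/\log p\to\infty$. Then the algorithm of Sections 2.2 and 2.3, with Rule A, satisfies (i)–(iii); indeed, $P(\hat t=1)\to1$. Moreover:*

*(iv) Suppose also that $n_0=n_1$, that $|\mu|/p^{1/4}\to0$, and that the components of $Z_{00}$ are independent and identically distributed with variance $\tau^2$ bounded away from zero. Then, for a new vector from either population, the probability that the centroid classifier based on all $p$ components is correct tends to $\frac12$.*

The probability in (iv) is taken over both the training data and the new vector. The variance condition is automatic if the noise components have a nondegenerate distribution that does not depend on $p$.

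For (i)–(iii) the proof gives an explicit bound. For any $r\geqslant1$, $n_0,n_1\geqslant2$ and $\mu\neq0$, the algorithm selects a single informative component, and classifies both new vectors correctly, with probability at least

$$
1-(n+2)\,p\,B\,e^{-c|\mu|/5}.
$$

Hence, for these parts, it suffices that $|\mu|\geqslant C\log(np)$ with a constant $C>5/c$, and the sample sizes may grow.

Three points are explicit in our statement but not in the original one: the choice of Rule A, the variance condition, and the fixed sample sizes. Hall & Miller fix the sample sizes in their Section 4.1, but do not repeat this in their Theorem 2. The next result shows that the theorem is false if any one of the three is simply omitted.

**Proposition 1.** *Assume the location model, with $r$ fixed and (2) holding.*

*(a) If $n_0,n_1\geqslant2$ are fixed, $|\mu|/\log p\to\infty$ and Rule B is used, then $P(\hat J\subseteq K)\to0$.*

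*(b) Let $n_0=n_1\geqslant2$ be fixed, and let the noise components be independent and identically distributed with $\liminf\tau=0$. Then, for some $\mu$ satisfying $|\mu|/\log p\to\infty$ and $|\mu|/p^{1/4}\to0$, the probability in (iv) tends to 1 along a subsequence.*

*(c) If the noise components are independent $\mathrm N(0,1)$, $n_0=n_1=p$ and $|\mu|/\log p\to\infty$, then the probability in (iv) tends to 1.*

Hall & Miller remark that a result like Theorem 2 is available for the support vector machine. Since our argument looks at one component at a time, it covers all the distance-based classifiers in their Section 2.5. For these, the two squares in (1) are replaced by:

- squared distances from $x$ to the convex hulls of the two samples (their form of the support vector machine);
- least squared distances to the two samples (nearest neighbour);
- mean squared distances to the two samples (average distance); or
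- absolute distances to the two sample medians (median-based).

**Proposition 2.** *In the location model, let $n_0,n_1\geqslant2$ and $r$ be fixed, and suppose that (2) holds and $|\mu|/\log p\to\infty$. Then, with Rule A and ties broken by $T$, properties (i)–(iii) hold for each of these four classifiers, and $P(\hat t=1)\to1$.*

## Appendix: Proofs

### A.1. Proof of Theorem 1

Let $\mathcal E$ be the event that both of the following hold:

- $|X_{0i}^{(k)}|\leqslant v_p$ for all $k\in K$ and $0\leqslant i\leqslant n_0$;
- for each $k\notin K$ there is an $i\in\{1,\ldots,n_1\}$ with $|X_{1i}^{(k)}|\leqslant v_p$.

A component outside $K$ has the same distribution in both populations, and the training vectors are independent. Since $p\,\alpha_p^{n_1}\to0$ forces $\alpha_p\to0$, the union bound gives

$$
P(\mathcal E^c)\leqslant r(n_0+1)\,\alpha_p+p\,\alpha_p^{n_1}\to0.
$$

On $\mathcal E$, every nonempty $J\subseteq K$ classifies all the training and new vectors correctly, because $u_p>v_p$. Any $J\not\subseteq K$ misclassifies a training vector from $\Pi_1$. Thus $\widehat{\mathrm{err}}(J)=0$ exactly when $J\subseteq K$. The algorithm therefore starts in $K$ and never leaves it: Rule A stops at once, and Rule B stops on reaching $K$.

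Finally, $\mathrm{err}(J)\leqslant P(\mathcal E^c)$ for every nonempty $J\subseteq K$, and so for $J=\hat J$ on $\mathcal E$. This proves (i)–(iii). $\square$

### A.2. Proof of Theorem 2

Put $h=|\mu|/5$, and let $\mathcal E$ be the event that all $(n+2)p$ noise values $Z_{ji}^{(k)}$ lie in $[-h,h]$. By (2), Markov's inequality and the union bound,

$$
P(\mathcal E^c)\leqslant(n+2)\,p\,B\,e^{-ch}\to0. \tag{3}
$$

In (1), $x-a$ is a noise value minus an average of noise values, so $|x-a|\leqslant2h$ on $\mathcal E$. The same is true of $x-b$ when $k\notin K$. When $k\in K$ there is an additional term $\pm5h$ in $x-b$, so $3h\leqslant|x-b|\leqslant7h$. Hence, on $\mathcal E$, for every training or new vector,

$$
|m_{ji}(k)|\leqslant4h^2\quad(k\notin K),\qquad\quad 5h^2\leqslant m_{ji}(k)\leqslant49h^2\quad(k\in K). \tag{4}
$$

*Parts (i)–(iii).* Suppose that $\mathcal E$ holds. By (4), each $k\in K$, used alone, classifies every training and new vector correctly. It therefore attains the least possible estimated error, zero. It also wins any tie with an index $\ell\notin K$, since $T(k)\geqslant5h^2>4h^2\geqslant T(\ell)$. So $k_1\in K$, and Rule A stops at $\hat t=1$.

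Also, $\mathrm{err}(\{k\})\leqslant P(\mathcal E^c)$ for every $k\in K$, and so for $k=k_1$ on $\mathcal E$. With (3), this proves (i)–(iii).

*Part (iv).* We use Lyapunov's central limit theorem (Billingsley 1995, Theorem 27.3) in the following form. For each $p$, let $W_1,\ldots,W_q$ be independent and identically distributed with mean zero and variance $\sigma^2>0$. If $E|W_1|^3/(\sigma^3q^{1/2})\to0$, then $\sum_kW_k/(\sigma q^{1/2})\to\mathrm N(0,1)$ in distribution.

Fix $j$, and write the total margin of the new vector $X_{j0}$ as $A+N$, where

$$
A=\sum_{k\in K}m_{j0}(k),\qquad N=\sum_{k\notin K}m_{j0}(k).
$$

By (3) and (4), $A=O_P(\mu^2)=o_P(p^{1/2})$.

The $q=p-r$ terms of $N$ are independent and identically distributed. Each has the form $(a-b)(2x-a-b)$, where $x$, $a$ and $b$ are independent. Since $n_0=n_1$, interchanging $a$ and $b$ preserves the distribution of this expression and reverses its sign, so its mean is zero. Conditioning on $(a,b)$ shows that its variance satisfies

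$$
\sigma^2\geqslant4\tau^2E(a-b)^2=8\tau^4/n_0,
$$

which is bounded away from zero. Its third absolute moment is bounded, because it is a fixed quadratic form in noise values whose sixth moments are bounded by (2).

Therefore $(A+N)/(\sigma q^{1/2})\to\mathrm N(0,1)$ in distribution. Both $P(A+N>0)$ and $P(A+N\geqslant0)$ tend to $\frac12$, and the probability of correct classification lies between them. $\square$

### A.3. Proof of Proposition 1

We keep the notation of Appendix A.2.

(a) On $\mathcal E$ we have $k_1\in K$, as before. If any index is adjoined to a nonempty $J\subseteq K$ then, by (4), every total margin is at least $5h^2-4h^2>0$, and the estimated error remains zero. Thus, when $p>r$, Rule B cannot stop at a subset of $K$.

For (b) and (c), note that $N$ has mean zero and variance at most $p\sigma^2$, while $A\geqslant\mu^2/5$ on $\mathcal E$. Chebyshev's inequality gives

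$$
P(A+N\leqslant0)\leqslant P(\mathcal E^c)+25\,p\,\sigma^2/\mu^4. \tag{5}
$$

(b) Let $\xi$ be a centred noise component. A term of $N$ has square at most $(x-a)^4+(x-b)^4$. Minkowski's and the Cauchy–Schwarz inequalities therefore give

$$
\sigma^2\leqslant32\,E\xi^4\leqslant32\,\tau\,(E\xi^6)^{1/2}.
$$

So $\sigma\to0$ along a subsequence. Take $\mu^4=p\max(\sigma,p^{-1/2})$ on that subsequence, and $\mu^4=p^{1/2}$ elsewhere. Both conditions on $\mu$ hold. Along the subsequence $p\sigma^2/\mu^4\leqslant\sigma\to0$, so the right-hand side of (5) tends to zero.

(c) Here $x$, $a-b$ and $a+b$ are independent, so $\sigma^2=(2/p)(4+2/p)\leqslant12/p$. The bound in (3) still tends to zero when $n=2p$, and (5) completes the proof. $\square$

### A.4. Proof of Proposition 2

Define $\mathcal E$ as in Appendix A.2, but with $h=|\mu|/7$; then (3) still holds. Put $s=1$ for the median-based classifier and $s=2$ for the others. Each of the two terms in a margin lies between the least and greatest values of $|x-y|^s$, as $y$ ranges over the convex hull of the relevant sample.

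On $\mathcal E$ we have $|x-y|\leqslant2h$, except when $k\in K$ and the sample is from the other population, in which case $|x-y|\geqslant5h$. Hence margins are at most $(2h)^s$ for $k\notin K$, and at least $(5h)^s-(2h)^s>(2h)^s$ for $k\in K$. These inequalities replace (4) in the proof of parts (i)–(iii), which is otherwise unchanged. $\square$

## References

BILLINGSLEY, P. (1995). *Probability and Measure*, 3rd edn. New York: Wiley.

FAN, J. & FAN, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36**, 2605–2637.

HALL, P., MARRON, J.S. & NEEMAN, A. (2005). Geometric representation of high dimension, low sample size data. *J. Roy. Statist. Soc. Ser. B* **67**, 427–444.

HALL, P. & MILLER, H. (2010). Sequential, bottom-up variable selection for high-dimensional classification. *Aust. N. Z. J. Stat.* **52**, 403–421.

HALL, P. & PHAM, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.* **38**, 1071–1093.

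HALL, P., PITTELKOW, Y. & GHOSH, M. (2008). Theoretical measures of relative performance of classifiers for high dimensional data with small sample sizes. *J. Roy. Statist. Soc. Ser. B* **70**, 159–173.

KOHAVI, R. & JOHN, G.H. (1997). Wrappers for feature subset selection. *Artif. Intell.* **97**, 273–324.
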